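\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=1.00in]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\SL}{\mathrm{SLLN}}

\begin{document}

\begin{center}
{\large \bf A Transfer Theorem for Feller's Strong Law of Large Numbers\\ without Independence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.3cm

\noindent {\bf Abstract}~~Let $\{\xi_{n}; n \geq 1\}$ be identically distributed random elements, and let
$0 < a_{n} \uparrow \infty$ and $0 < b_{n} \uparrow \infty$. Say that the strong law holds with norming $a_{n}$ if
\[
\frac{\sum_{i=1}^{n} f(\xi_{i}) - n\EE\left(f(\xi_{1})I\{\|f(\xi_{1})\| \leq a_{n}\}\right)}{a_{n}}
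\rightarrow 0~~\mbox{almost surely}
\]
for every measurable $f$, with values in a given separable Banach space, such that
$\sum_{n} \PP(\|f(\xi_{1})\| > a_{n}) < \infty$. For independent $\xi_{n}$, Li, Liang, and Rosalsky showed that this law
passes from $a_{n}$ to $b_{n}$ when $b_{n}/a_{n}$ is nondecreasing. We prove that it does so for every joint
distribution, and that $b_{n}/a_{n}$ need only be almost increasing. If the sequence is stationary and
$\limsup_{n} a_{rn}/a_{n} < r$ for some integer $r \geq 2$, then the law with norming $a_{n}$ also forces a strong
Borel-Cantelli lemma for decreasing sets, and with it the divergence half of Feller's theorem. No mixing condition
is used. Examples show that stationarity cannot be omitted from the second result, and that both conditions on
the norming sequences are necessary when $a_{n}$ satisfies monotonicity assumptions of Feller's type.

\vskip 0.3cm

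\noindent {\bf Running Head}: Feller's Strong Law without Independence

\section{Introduction and the main results}

Feller (1946) proved that suitably normed sums of independent and identically distributed (i.i.d.) random
variables either tend to zero or are unbounded, almost surely (a.s.), and that a single series decides between
the two cases. The following theorem explains this dichotomy as a consequence of the
Kolmogorov-Marcinkiewicz-Zygmund strong law of large numbers (SLLN). Throughout, $(\BB, \|\cdot\|)$ is a nonzero real
separable Banach space, and a {\it norming sequence} is a nondecreasing sequence of positive numbers tending to infinity.

\vskip 0.3cm

\noindent {\bf Theorem A}.~{\rm (Theorem 1.1 of Li, Liang, and Rosalsky (2017))}.
{\it Let $\{a_{n}\}$ and $\{b_{n}\}$ be increasing norming sequences with $b_{n}/a_{n}$ nondecreasing. Assume that
$\sum_{i=1}^{n}X_{i}/a_{n} \rightarrow 0$ a.s. for all i.i.d. symmetric $\BB$-valued $X_{n}$ with
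$\sum_{n} \PP(\|X_{1}\| > a_{n}) < \infty$. Then, for all i.i.d. $\BB$-valued $X_{n}$,
\[
\limsup_{n \rightarrow \infty} \frac{1}{b_{n}}
\left\|\sum_{i=1}^{n}X_{i} - n\EE\left(X_{1}I\{\|X_{1}\| \leq b_{n}\}\right)\right\|
\]
is a.s. zero if $\sum_{n} \PP(\|X_{1}\| > b_{n})$ converges, and is a.s. infinite if this series diverges.}

\vskip 0.3cm

The proof of Theorem A rests on symmetrization, the contraction principle, L\'{e}vy's inequality, and the second
Borel-Cantelli lemma, all of which use independence. Its authors also recall that for rapidly growing norming
sequences the convergence half needs no independence.

\vskip 0.3cm

\noindent {\bf Theorem B}.~{\rm (Theorem 2 of Martikainen and Petrov (1980))}.
{\it Let $\{b_{n}\}$ be a norming sequence with $b_{n}\sum_{i \geq n} 1/b_{i} = O(n)$. If the real-valued $X_{n}$ are
identically distributed and $\sum_{n} \PP(|X_{1}| > b_{n}) < \infty$, then $\sum_{i=1}^{n}X_{i}/b_{n} \rightarrow 0$ a.s.}

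\vskip 0.3cm

Reading the two theorems together raises the question answered in this paper. Some restriction on the dependence
is certainly needed to obtain an SLLN with norming $n^{1/p}$, $p \geq 1$. Once that law is granted, is independence
needed again to deduce either half of Feller's theorem?

To formulate the question, let $\{\xi_{n}; n \geq 1\}$ be random elements of a Polish space $\mathcal{X}$, all with
the same law $\mu$ and with an arbitrary joint distribution. Sets and functions on $\mathcal{X}$ are always Borel, and
$\mu(f)$ stands for $\int f d\mu$. For $f: \mathcal{X} \rightarrow \BB$ and a norming sequence $a = \{a_{n}\}$, put
\[
S_{n}(f) = \sum_{i=1}^{n} f(\xi_{i}), \qquad \gamma_{n}(f, a) = n\mu\left(fI\{\|f\| \leq a_{n}\}\right).
\]
We say that $\{\xi_{n}\}$ {\it satisfies} $\SL(a, \BB)$ if, for every $f: \mathcal{X} \rightarrow \BB$,
\begin{equation}\label{def}
\sum_{n=1}^{\infty} \mu(\|f\| > a_{n}) < \infty \quad \mbox{implies} \quad
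\lim_{n \rightarrow \infty} \frac{S_{n}(f) - \gamma_{n}(f, a)}{a_{n}} = 0~~\mbox{a.s.}
\end{equation}
For $p \geq 1$ we have $n\mu(\|f\|I\{\|f\| > n^{1/p}\}) \leq n^{1/p}\mu(\|f\|^{p}I\{\|f\| > n^{1/p}\})$. Hence
$\SL(\{n^{1/p}\}, \BB)$ is the familiar statement that
\begin{equation}\label{MZ}
\lim_{n \rightarrow \infty} \frac{S_{n}(f) - n\mu(f)}{n^{1/p}} = 0~~\mbox{a.s. for every $f$ with}~~
\mu(\|f\|^{p}) < \infty.
\end{equation}
The ratio $b_{n}/a_{n}$ is called {\it almost increasing} if there is a constant $K$ such that
\begin{equation}\label{ai}
\frac{b_{m}}{a_{m}} \leq K\frac{b_{n}}{a_{n}}~~\mbox{for all}~~m \leq n.
\end{equation}

Our first theorem shows that the transfer of convergence requires no assumption on the dependence.

\begin{theorem}\label{T1}
Let $a$ and $b$ be norming sequences satisfying \eqref{ai}. Every identically distributed sequence that satisfies
$\SL(a, \BB)$ also satisfies $\SL(b, \BB)$.
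\end{theorem}

The divergence half is a different matter. It asks that large values actually occur, while \eqref{def}
speaks only of functions whose large values eventually stop occurring. Nevertheless, for a (strictly) stationary sequence and
a sufficiently sublinear norming, \eqref{def} supplies its own Borel-Cantelli lemma.

\begin{theorem}\label{T2}
Let $\{\xi_{n}\}$ be a stationary sequence satisfying $\SL(a, \BB)$, where $a$ is a norming sequence such that
\begin{equation}\label{sub}
\limsup_{n \rightarrow \infty} \frac{a_{rn}}{a_{n}} < r~~\mbox{for some integer}~~r \geq 2.
\end{equation}

\noindent {\bf (i)}~~There is a $\delta > 0$, depending only on $a$, with the following property. If
$A_{1} \supseteq A_{2} \supseteq \cdots$ and $\Lambda_{n} = \sum_{i=1}^{n} \mu(A_{i}) \rightarrow \infty$, then
\begin{equation}\label{sbc}
\sum_{i=1}^{n} I\{\xi_{i} \in A_{i}\} = \Lambda_{n} + O\left(\Lambda_{n}^{1 - \delta}\right)~~\mbox{a.s.}
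\end{equation}

\noindent {\bf (ii)}~~For every norming sequence $b$ satisfying \eqref{ai} and every $f: \mathcal{X} \rightarrow \BB$,
we have a.s.
\[
\limsup_{n \rightarrow \infty} \frac{\|S_{n}(f) - \gamma_{n}(f, b)\|}{b_{n}} =
\begin{cases}
0 & \mbox{if}~~\sum_{n=1}^{\infty} \mu(\|f\| > b_{n}) < \infty,\\[1mm]
\infty & \mbox{if}~~\sum_{n=1}^{\infty} \mu(\|f\| > b_{n}) = \infty.
\end{cases}
\]
In the second case, $\gamma_{n}(f, b)$ may be replaced by any nonrandom sequence in $\BB$.
\end{theorem}

The third theorem examines in turn condition \eqref{ai}, condition \eqref{sub}, and stationarity.

\begin{theorem}\label{T3}
Let $a$ be a norming sequence.

\noindent {\bf (i)}~~Suppose that $a_{n}/n$ is nonincreasing and that $a_{n}/n^{\beta}$ is nondecreasing for some
$\beta > 0$. If a norming sequence $b$ violates \eqref{ai}, then some stationary ergodic sequence satisfies
$\SL(a, \BB)$ for every $\BB$ but does not satisfy $\SL(b, \mathbb{R})$.

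\noindent {\bf (ii)}~~Suppose that $a_{n}/n$ is monotone and that \eqref{sub} fails. Then some stationary ergodic
sequence satisfies $\SL(a, \BB)$ for every $\BB$ and has the following property. For each norming sequence $b$
satisfying \eqref{ai} there is a real-valued $f$ such that
\begin{equation}\label{bad}
f(\xi_{1})~\mbox{is symmetric}, \qquad \sum_{n=1}^{\infty} \mu(|f| > b_{n}) = \infty,
\end{equation}
and yet $S_{n}(f)/b_{n} \rightarrow 0$ a.s.

\noindent {\bf (iii)}~~Some identically distributed sequence satisfies $\SL(\{n^{1/p}\}, \mathbb{R})$ for all
$1 \leq p < 2$ and has the following property. For each norming sequence $b$ there is a real-valued $f$ satisfying
\eqref{bad} with $\limsup_{n} |S_{n}(f)|/b_{n} < \infty$ a.s.
\end{theorem}

\begin{remark}
Take the $\xi_{n}$ i.i.d. and uniform on $[0, 1]$, so that every law on $\BB$ is the law of some $f(\xi_{1})$. By the
symmetrization result stated as Lemma 2.4 in Li, Liang, and Rosalsky (2017), the hypothesis of Theorem A is then
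equivalent to $\SL(a, \BB)$. Thus Theorem \ref{T1} extends the convergence half of Theorem A. That symmetrization
result needs independence, which is why \eqref{def} is required of all $f$ and not only of symmetric ones.
\end{remark}

\begin{remark}
For stationary sequences, the direct half of the Marcinkiewicz-Zygmund theorem implies its own converse. Indeed,
suppose that \eqref{MZ} holds for one $p > 1$. By Theorem \ref{T2}, for each $0 < s \leq p$ and each $f$ the
following are equivalent:

{\rm (a)} $\mu(\|f\|^{s}) < \infty$;

{\rm (b)} $n^{-1/s}(S_{n}(f) - c_{n}) \rightarrow 0$ a.s. for some nonrandom $c_{n}$;

{\rm (c)} $\sup_{n} n^{-1/s}\|S_{n}(f) - c_{n}\| < \infty$ with positive probability for some nonrandom $c_{n}$.

\noindent Theorem \ref{T3} (ii) shows that this is false for $p = 1$.
\end{remark}

\begin{remark}
Suppose that $a_{n}/n$ is nonincreasing and $a_{n}/n^{\beta}$ is nondecreasing for some $\beta > 0$, as is the case for
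$a_{n} = n^{1/p}$, $p \geq 1$. The three theorems then give two characterizations. First, $\SL(a, \mathbb{R})$ implies
$\SL(b, \mathbb{R})$ for all joint distributions if and only if \eqref{ai} holds. Second, $\SL(a, \mathbb{R})$ implies
Feller's dichotomy with norming $a$ for all stationary sequences if and only if \eqref{sub} holds.
\end{remark}

\begin{remark}
General norming sequences have usually been treated for one kind of dependence at a time; see, for example, Anh,
Hien, Th\`{a}nh, and Van (2021) for negatively associated variables under regularly varying moment conditions. By
Theorem \ref{T1}, a proof of \eqref{MZ} covers at once every $b$ with $b_{n}/n^{1/p}$ almost increasing. This applies to
pairwise independent $\xi_{n}$ and $1 \leq p < 2$, by Rio (1995) when $\BB = \mathbb{R}$ and by Neri (2026) when
$\BB$ is a Hilbert space. Neri also shows that \eqref{MZ} can fail for pairwise independent sequences in spaces of
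Rademacher type 2, so under dependence the type of $\BB$ is no substitute for the hypothesis \eqref{def}.
\end{remark}

Sections 2, 3, and 4 contain the proofs of the three theorems. The proof of Theorem \ref{T1} uses a dyadic form of
the radial rescaling of Li, Liang, and Rosalsky (2017), but it attaches random signs to disjoint pieces of the function
$f$ instead of to the summands. Randomizing the function is a device familiar from Stein (1961) and Nikishin (1970).
The proof of Theorem \ref{T2} combines Nikishin's theorem with a weighted relative of the square function estimates for
ergodic averages in Jones, Kaufman, Rosenblatt, and Wierdl (1998).

Two further lines of earlier work should be mentioned. Tanny (1974) and Aaronson (1981) proved zero-infinity laws for
stationary ergodic sequences with normings that grow at least linearly. For such sequences and
$b_{n}/n \uparrow \infty$, the convergence half of Feller's theorem is essentially due to Aaronson; see also Section 2.3
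of Aaronson (1997). Conclusions like \eqref{sbc} are known under mixing conditions (see Dedecker, Merlev\`{e}de, and Rio
(2019) and the references there) and for certain rotations and interval exchanges (Chaika and Constantine (2012)). The last
two authors combine equidistribution with the almost invariance of long sums, an idea that also enters Lemma
\ref{key} below.

\section{Proof of Theorem \ref{T1}}

For an integrable $f$ write
\[
T_{n}(f) = S_{n}(f) - n\mu(f), \quad n \geq 1, \qquad T_{0}(f) = 0.
\]
Call $\ell: \mathcal{X} \rightarrow \{1, 2, \ldots\}$ an {\it $a$-level} for $f$ if $\mu(\ell) < \infty$ and
$\|f(x)\| \leq a_{\ell(x)}$ for all $x$. The following lemma lets us truncate according to any level.

\begin{lemma}\label{level}
A function $f$ has an $a$-level if and only if $\sum_{n} \mu(\|f\| > a_{n}) < \infty$. If $\ell$ is an $a$-level for
$f$, then
\begin{equation}\label{max}
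n\mu(\ell > n) \rightarrow 0, \qquad \max_{i \leq n} \ell(\xi_{i}) \leq n~~\mbox{for all large $n$ a.s.},
\end{equation}
and
\begin{equation}\label{trunc}
\frac{S_{n}(f) - \gamma_{n}(f, a) - T_{n}(fI\{\ell \leq n\})}{a_{n}} \rightarrow 0~~\mbox{a.s.}
\end{equation}
\end{lemma}

\noindent {\it Proof}~~If $\|f\| \leq a_{\ell}$, then $\{\|f\| > a_{n}\} \subseteq \{\ell > n\}$, and equality holds for
$\ell = \min\{j;~\|f\| \leq a_{j}\}$. This gives the first assertion. Now let $\ell$ be an $a$-level. Its integrability
yields $n\mu(\ell > n) \rightarrow 0$ and, by the first Borel-Cantelli lemma, $\ell(\xi_{i}) \leq i$ for all large $i$
a.s. Thus \eqref{max} holds. Consequently $S_{n}(f) = S_{n}(fI\{\ell \leq n\})$ for all large $n$ a.s., while
\[
\left\|\gamma_{n}(f, a) - n\mu(fI\{\ell \leq n\})\right\| \leq na_{n}\mu(\ell > n) = o(a_{n}).
\]
This proves \eqref{trunc}. ~$\Box$

\vskip 0.3cm

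\noindent {\it Proof of Theorem \ref{T1}}~~Let $\sum_{n} \mu(\|f\| > b_{n}) < \infty$ and let $\ell$ be a $b$-level
for $f$. For $j \geq 1$ let $m(j)$ be the integer with
\[
b_{j}/a_{j} \leq 2^{m(j)} < 2b_{j}/a_{j},
\]
and set
\[
g_{m} = 2^{-m}fI\{m(\ell) = m\}, \qquad V_{n,m} = \frac{T_{n}(g_{m}I\{\ell \leq n\})}{a_{n}},
\qquad m \in \mathbb{Z},~n \geq 1.
\]
The $g_{m}$ have disjoint supports and $f = \sum_{m} 2^{m}g_{m}$. Also, $V_{n,m} = 0$ unless $m$ is one of
$m(1), \ldots, m(n)$.

For any signs $\epsilon_{m} = \pm 1$, the function $g = \sum_{m} \epsilon_{m}g_{m}$ satisfies
$\|g\| \leq 2^{-m(\ell)}b_{\ell} \leq a_{\ell}$. So $\ell$ is an $a$-level for $g$, and $\SL(a, \BB)$ together with
Lemma \ref{level} gives
\[
\sum_{m} \epsilon_{m}V_{n,m} = \frac{T_{n}(gI\{\ell \leq n\})}{a_{n}} \rightarrow 0~~\mbox{a.s.}
\]
Let $\{R_{m}; m \in \mathbb{Z}\}$ be a Rademacher sequence on a second probability space $(\Omega', \PP')$. By Fubini's
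theorem, for $\PP$-almost every $\omega$ the sums $\sum_{m} R_{m}V_{n,m}(\omega)$ tend to zero $\PP'$-a.s., and hence in
$\PP'$-probability. On the other hand, $\max(\|u + v\|, \|u - v\|) \geq \|v\|$ for all $u, v \in \BB$. Conditioning
on all the signs except that of a term of largest norm, we obtain
\[
\PP'\left(\Big\|\sum_{m} R_{m}V_{n,m}(\omega)\Big\| \geq \max_{m} \|V_{n,m}(\omega)\|\right) \geq \frac{1}{2}.
\]
It follows that
\begin{equation}\label{unif}
\max_{m} \|V_{n,m}\| \rightarrow 0~~\mbox{a.s.}
\end{equation}
Put $m^{*}(n) = \max_{j \leq n} m(j)$. By \eqref{ai}, $2^{m^{*}(n)} \leq 2Kb_{n}/a_{n}$. Therefore
\[
\frac{\|T_{n}(fI\{\ell \leq n\})\|}{b_{n}} \leq \frac{a_{n}}{b_{n}} \sum_{m \leq m^{*}(n)} 2^{m}\|V_{n,m}\|
\leq 4K\max_{m} \|V_{n,m}\|.
\]
The theorem follows from \eqref{unif} and Lemma \ref{level}, applied with $b$ in place of $a$. ~$\Box$

\section{Proof of Theorem \ref{T2}}

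In this section the hypotheses of Theorem \ref{T2} are in force. Only the law of $\{\xi_{n}\}$ matters, so we take
$\{\xi_{n}; n \in \mathbb{Z}\}$ to be the coordinates of $\Omega = \mathcal{X}^{\mathbb{Z}}$. The shift $\theta$ then
preserves $\PP$, and $\xi_{n} = \xi_{0} \circ \theta^{n}$.

By \eqref{sub} there are $p \in (1, 2)$ and $n_{0}$ such that $a_{rn} \leq r^{1/p}a_{n}$ for $n \geq n_{0}$. If
$m \geq n_{0}$, $j \geq 1$, and $r^{j-1}m \leq n < r^{j}m$, then $a_{n} \leq r^{j/p}a_{m} \leq (rn/m)^{1/p}a_{m}$. Hence
$n^{1/p}/a_{n}$ is almost increasing. Since $\BB$ contains a line, Theorem \ref{T1} shows that \eqref{MZ} holds for
all real-valued $f \in L^{p}(\mu)$. We fix this $p$ and set
\[
q = \frac{1 + p}{2}, \qquad q' = \frac{q}{q - 1} > 2, \qquad \sigma = \frac{1}{2q'}.
\]

Four lemmas prepare the proof. The first combines Banach's continuity principle with Nikishin's theorem; see
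Chapter VI of Garc\'{\i}a-Cuerva and Rubio de Francia (1985).

\begin{lemma}\label{nik}
Let $1 \leq p \leq 2$. Let $H_{n}$, $n \geq 1$, be linear maps from $L^{p}(\mu)$ to the real random variables on
$\Omega$, each continuous in probability, such that $\sup_{n}|H_{n}f| < \infty$ a.s. for every $f$. Then for each
$\epsilon > 0$ there are an event $\Omega_{0}$ with $\PP(\Omega_{0}) > 1 - \epsilon$ and a constant $C$ such that
\[
\PP\Big(\Omega_{0} \cap \Big\{\sup_{n}|H_{n}f| > \lambda\Big\}\Big) \leq C\lambda^{-p}\mu(|f|^{p})
~~\mbox{for all}~~f \in L^{p}(\mu),~\lambda > 0.
\]
\end{lemma}

\begin{lemma}\label{mom}
For each $\epsilon > 0$ there are an event $\Omega_{0}$ with $\PP(\Omega_{0}) > 1 - \epsilon$ and a constant $C$ such that
\[
\EE\Big(I_{\Omega_{0}}\max_{k \leq n}|T_{k}(I_{A})|^{q}\Big) \leq Cn\mu(A)
~~\mbox{for all}~~A \subseteq \mathcal{X},~n \geq 1.
\]
\end{lemma}

\noindent {\it Proof}~~Let $Z = \max_{k \leq n}|T_{k}(I_{A})|$. Lemma \ref{nik}, applied to $H_{k} = k^{-1/p}T_{k}$, gives
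\[
\PP(\Omega_{0} \cap \{Z > \lambda\}) \leq Cn\mu(A)\lambda^{-p}.
\]
Since $Z \leq S_{n}(I_{A}) + n\mu(A)$, we also have $\PP(Z > \lambda) \leq 2n\mu(A)/\lambda$. Integrate against
$q\lambda^{q-1}d\lambda$, using the first bound for $\lambda > 1$ and the second for $\lambda \leq 1$. Both integrals
converge because $1 < q < p$. ~$\Box$

\vskip 0.3cm

The event $\Omega_{0}$ need not be shift invariant, so Lemma \ref{mom} gives no covariance estimates. We use it
through duality instead. Fix $\Omega_{0}$ and a random variable $h$ with $0 \leq h \leq I_{\Omega_{0}}$. For $m \geq 1$ define
\[
h_{m} = \frac{1}{m}\sum_{i=1}^{m} h \circ \theta^{-i}, \qquad \Delta_{m} = h_{m} - h_{2m}, \qquad
e_{m} = \EE\left(\frac{\Delta_{m}^{2}}{h_{2m}}\right),
\]
where $0/0 = 0$. From now on $C$ denotes constants that depend only on $p$ and on the constant in Lemma \ref{mom}.

\begin{lemma}\label{sq}
For every $m \geq 1$ we have $|\Delta_{m}| \leq h_{2m} \leq 1$ and $\sum_{j=0}^{\infty} e_{2^{j}m} \leq 8$.
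\end{lemma}

\noindent {\it Proof}~~The variables $h_{2m} + \Delta_{m} = h_{m}$ and $h_{2m} - \Delta_{m} = h_{m} \circ \theta^{-m}$
are nonnegative, which gives the first assertion, and they have the same law. For $|v| \leq u \leq 1$, the binomial
series shows that
\[
\frac{\sqrt{u + v} + \sqrt{u - v}}{2} \leq \sqrt{u} - \frac{v^{2}}{8u^{3/2}} \leq \sqrt{u} - \frac{v^{2}}{8u}.
\]
Taking $u = h_{2m}$ and $v = \Delta_{m}$, we get $e_{m} \leq 8(\EE\sqrt{h_{2m}} - \EE\sqrt{h_{m}})$. These bounds
telescope. ~$\Box$

\begin{lemma}\label{key}
For all $A \subseteq \mathcal{X}$ and $n \geq 1$,
\[
\left|\EE(hT_{n}(I_{A}))\right| \leq C(n\mu(A))^{1 - \sigma}\sum_{j=0}^{\infty} 2^{-j\sigma}e_{2^{j}n}^{\sigma}.
\]
\end{lemma}

\noindent {\it Proof}~~Let $Y_{i} = I_{A}(\xi_{i}) - \mu(A)$, so that $\EE|Y_{0}| \leq 2\mu(A)$. By stationarity,
$\EE(Y_{0}h_{m}) = \EE(hT_{m}(I_{A}))/m$, and this tends to zero as $m \rightarrow \infty$ by Lemma \ref{mom}. Hence
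\[
\EE(hT_{n}(I_{A})) = n\sum_{j=0}^{\infty} \EE(Y_{0}\Delta_{2^{j}n}).
\]
It is therefore enough to prove that, for each $m \geq 1$,
\begin{equation}\label{one}
m\left|\EE(Y_{0}\Delta_{m})\right| \leq Ct^{1 - \sigma}e_{m}^{\sigma}, \quad \mbox{where}~~t = m\mu(A).
\end{equation}
The left side is at most $2t$, and it vanishes if $e_{m} = 0$. So we may assume that $0 < e_{m} < t$.

Let $s$ be an integer with $1 \leq s \leq m$, and let $W = Y_{0} + \cdots + Y_{s-1}$. Since $0 \leq h \leq 1$, we have
$|h_{m} - h_{m} \circ \theta^{-i}| \leq i/m$ and thus $|\Delta_{m} - \Delta_{m} \circ \theta^{-i}| \leq 2i/m$ for
$i \geq 0$. Moreover, $\EE(Y_{i}\Delta_{m}) = \EE(Y_{0} \cdot \Delta_{m} \circ \theta^{-i})$. Averaging over
$0 \leq i < s$ gives
\begin{equation}\label{avg}
\left|\EE(Y_{0}\Delta_{m})\right| \leq \frac{2(s - 1)}{m}\mu(A) + \frac{1}{s}\EE|W\Delta_{m}|.
\end{equation}
By stationarity and Lemma \ref{mom} with $n = 3m$,
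\[
\EE(h_{2m}|W|^{q}) = \frac{1}{2m}\sum_{i=1}^{2m} \EE\left(h\,|T_{i+s-1}(I_{A}) - T_{i-1}(I_{A})|^{q}\right) \leq Ct.
\]
As $|\Delta_{m}| \leq h_{2m}$ and $q' > 2$, we have $|\Delta_{m}|^{q'}/h_{2m}^{q'-1} \leq \Delta_{m}^{2}/h_{2m}$.
H\"{o}lder's inequality now yields
\[
\EE|W\Delta_{m}| \leq \left(\EE(h_{2m}|W|^{q})\right)^{1/q}e_{m}^{1/q'} \leq Ct^{1 - 2\sigma}e_{m}^{2\sigma}.
\]
Inserting this in \eqref{avg}, we find that
\[
m\left|\EE(Y_{0}\Delta_{m})\right| \leq \frac{2(s - 1)}{m}\,t + \frac{Cm}{s}\,t^{1 - 2\sigma}e_{m}^{2\sigma}.
\]
The choice $s = \lceil m(e_{m}/t)^{\sigma} \rceil$, which lies between $1$ and $m$, gives \eqref{one}. ~$\Box$

\vskip 0.3cm

\noindent {\it Proof of Theorem \ref{T2}}~~{\it Part (i).} For a bounded $g: \mathcal{X} \rightarrow \{0, 1, 2, \ldots\}$
let $N(g) = \sum_{i \geq 1} I\{g(\xi_{i}) \geq i\}$. Then $N(g)$ is nondecreasing in $g$, $\EE N(g) = \mu(g)$, and
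\begin{equation}\label{layer}
N(g) - \mu(g) = \sum_{m \geq 1} T_{m}(I\{g = m\}).
\end{equation}
Fix $n$ with $\Lambda_{n} \geq 1$ and take $g = \sum_{i=1}^{n} I_{A_{i}}$. Because the sets decrease,
$N(g)$ equals $Z_{n} = \sum_{i=1}^{n} I\{\xi_{i} \in A_{i}\}$. Also, $\mu(g) = \Lambda_{n}$.

Let $J = \lceil \Lambda_{n}^{1/2} \rceil$ and $G = \{i2^{k};~1 \leq i < 2J,~k \geq 0\}$. The set $G$ is the union of the
$J$ sets $\{i2^{k}; k \geq 0\}$ with $i < 2J$ odd. So Lemma \ref{sq} gives
\begin{equation}\label{grid}
\sum_{m \in G} e_{2^{j}m} \leq 8J~~\mbox{for every}~~j \geq 0.
\end{equation}
Let $\tilde{g}(x)$ be the largest element of $G \cup \{0\}$ that does not exceed $g(x)$. If $g < 2J$, then
$\tilde{g} = g$. If $J2^{k} \leq g < J2^{k+1}$ with $k \geq 1$, then $g - \tilde{g} < 2^{k}$. In either case
$0 \leq g - \tilde{g} \leq g/J$, and so
\begin{equation}\label{round}
\EE\left|(Z_{n} - \Lambda_{n}) - (N(\tilde{g}) - \mu(\tilde{g}))\right| \leq 2\mu(g - \tilde{g}) \leq 2\Lambda_{n}/J.
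\end{equation}
By \eqref{layer}, Lemma \ref{key}, H\"{o}lder's inequality for sums, and \eqref{grid},
\[
\left|\EE\big(h(N(\tilde{g}) - \mu(\tilde{g}))\big)\right|
\leq C\sum_{j=0}^{\infty} 2^{-j\sigma}\sum_{m \in G} \big(m\mu(\tilde{g} = m)\big)^{1 - \sigma}e_{2^{j}m}^{\sigma}
\leq C\Lambda_{n}^{1 - \sigma}J^{\sigma}.
\]
We apply this with $h$ equal to the indicator of $\Omega_{0} \cap \{N(\tilde{g}) > \mu(\tilde{g})\}$, and then to the
indicator of the rest of $\Omega_{0}$. Together with \eqref{round}, this yields
\begin{equation}\label{L1}
\EE\left(I_{\Omega_{0}}|Z_{n} - \Lambda_{n}|\right) \leq C\Lambda_{n}^{1 - \sigma/2}.
\end{equation}

Put $\alpha = 6/\sigma$ and let $n_{k}$ be the first $n$ with $\Lambda_{n} \geq k^{\alpha}$, so that
$k^{\alpha} \leq \Lambda_{n_{k}} \leq k^{\alpha} + 1$. By \eqref{L1},
\[
\PP\left(\Omega_{0} \cap \{|Z_{n_{k}} - \Lambda_{n_{k}}| > \Lambda_{n_{k}}/k\}\right) \leq Ck^{-2}.
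\]
Hence $Z_{n_{k}} = k^{\alpha} + O(k^{\alpha - 1})$ a.s. on $\Omega_{0}$. Since $Z_{n}$ and $\Lambda_{n}$ are
nondecreasing and $(k + 1)^{\alpha} - k^{\alpha} = O(k^{\alpha - 1})$, relation \eqref{sbc} holds a.s. on $\Omega_{0}$
with $\delta = 1/\alpha$. As $\PP(\Omega_{0})$ can be taken arbitrarily close to one, Part (i) is proved.

\vskip 0.2cm

{\it Part (ii).} The convergent case is Theorem \ref{T1}. Suppose that $\sum_{n} \mu(\|f\| > b_{n}) = \infty$, and
write $X_{n} = f(\xi_{n})$. Note that $X_{n}/b_{n} \rightarrow 0$ in probability. We first show that
\begin{equation}\label{all}
\sum_{n=1}^{\infty} \mu(\|f\| > \lambda b_{n}) = \infty~~\mbox{for every}~~\lambda > 0.
\end{equation}
If this failed for some $\lambda$, then Theorem \ref{T1}, applied to $\{\lambda b_{n}\}$, would give nonrandom $c_{n}$ with
$(S_{n}(f) - c_{n})/b_{n} \rightarrow 0$ a.s. Taking differences, we would have
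$(X_{n} - (c_{n} - c_{n-1}))/b_{n} \rightarrow 0$ a.s. This forces $(c_{n} - c_{n-1})/b_{n} \rightarrow 0$, and hence
$X_{n}/b_{n} \rightarrow 0$ a.s. But Part (i), with $A_{n} = \{\|f\| > b_{n}\}$, shows that $\|X_{n}\| > b_{n}$
infinitely often a.s. This contradiction proves \eqref{all}. Applying Part (i) again, for each positive integer $\lambda$, we get
\begin{equation}\label{big}
\limsup_{n \rightarrow \infty} \|X_{n}\|/b_{n} = \infty~~\mbox{a.s.}
\end{equation}

Now let $c_{n} \in \BB$ be arbitrary, and suppose that the event
$F = \{\sup_{n} \|S_{n}(f) - c_{n}\|/b_{n} \leq \lambda\}$ has positive probability for some $\lambda$. On $F$,
\[
\|X_{n} - (c_{n} - c_{n-1})\| \leq 2\lambda b_{n}, \quad n \geq 2.
\]
For all large $n$ the event $F$ meets $\{\|X_{n}\| \leq b_{n}\}$, and so $\|c_{n} - c_{n-1}\| \leq (2\lambda + 1)b_{n}$.
Thus $\limsup_{n} \|X_{n}\|/b_{n} \leq 4\lambda + 1$ on $F$, contrary to \eqref{big}. ~$\Box$

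\section{Proof of Theorem \ref{T3}}

Parts (i) and (ii) come from one construction. Let $\Omega$ be the group of $2$-adic integers and let $\PP$ be its Haar
measure. The map $\omega \mapsto \omega + 1$ preserves $\PP$ and is ergodic. So, for every measurable
$\Phi: \Omega \rightarrow \mathbb{Z}$, the sequence $\xi_{n} = \Phi(\omega + n)$ is stationary and ergodic.

Let $j \geq 2$ and $L \geq 1$ be integers and let $Q \geq 4^{j}L$ be a power of $2$. Define
\[
D(j, L, Q) = \left\{\omega;~\omega \equiv 2^{j-1} + i2^{j}~(\mathrm{mod}~Q)~\mbox{for some}~0 \leq i < L\right\}.
\]
This set has measure $L/Q$ and consists of even elements. Sets with different $j$ are disjoint. If $D$ is
$D(j, L, Q)$ or its translate by $1$, we call $D$ a {\it comb} with parameters $(j, L, Q)$ and write
\[
d_{n}(D) = \sum_{i=1}^{n} I_{D}(\omega + i) - \frac{nL}{Q}, \qquad
\tau(D) = \min\{i \geq 1;~\omega + i \in D\} \leq Q.
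\]
Each period contains $L$ visits to $D$, and $d_{n}(D) = -nL/Q$ for $n < \tau(D)$. Hence
\begin{equation}\label{disc}
|d_{n}(D)| \leq L\min\{1, n/\tau(D)\}.
\end{equation}
The event $\{\tau(D) \leq tQ\}$ consists of at most $tQ + 2^{j}L$ residue classes modulo $Q$, so
\begin{equation}\label{hit}
\PP(\tau(D) \leq tQ) \leq t + 2^{-j}, \quad t > 0.
\end{equation}

At stage $k = 1, 2, \ldots$ we shall choose a power of two $N_{k} \geq 4^{2k+1}$ and two combs $D_{k}$ and $D_{k}'$,
with parameters $(j_{k}, L_{k}, Q_{k})$ and $(j_{k}', L_{k}', Q_{k}')$, where $j_{k}, j_{k}' > k$. Put
$\nu_{k} = 2^{-k}N_{k}$. The following conditions will hold.

\vskip 0.2cm

(C1) All the combs are disjoint, and $\PP(D_{k} \cup D_{k}') \leq 2/N_{k}$.

(C2) $\Phi = k$ on $D_{k}$, $\Phi$ is identically $k$ or identically $-k$ on $D_{k}'$, and $\Phi = 0$ off the combs. Each
value used at stage $k$ has probability at least $1/N_{k}$.

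(C3) $a_{\nu_{k+1}} \geq 2^{k}(L_{k} + L_{k}')a_{N_{k}}$.

\vskip 0.2cm

\noindent Condition (C3) is met by taking $N_{k+1}$ large, and it implies that $\nu_{k}$ increases. Write
$\tau_{k} = \tau(D_{k})$ and $\tau_{k}' = \tau(D_{k}')$. If $\eta_{k} > 0$ and $\sum_{k} \eta_{k} < \infty$, then
\eqref{hit} with $t = \lambda\eta_{k}$, $\lambda = 1, 2, \ldots$, and the first Borel-Cantelli lemma give
\begin{equation}\label{late}
\eta_{k}Q_{k}/\tau_{k} \rightarrow 0~~\mbox{and}~~\eta_{k}Q_{k}'/\tau_{k}' \rightarrow 0~~\mbox{a.s.}
\end{equation}

The next lemma reduces $\SL(a, \BB)$ to an estimate for one stage at a time.

\begin{lemma}\label{stage}
Assume {\rm (C1)-(C3)}. Suppose that, for all integers $\ell_{k} \geq \nu_{k}$ with $\sum_{k} \ell_{k}/N_{k} < \infty$,
\begin{equation}\label{Vk}
V_{k} = \sup_{n \geq \ell_{k}} \frac{a_{\ell_{k}}}{a_{n}}\left(|d_{n}(D_{k})| + |d_{n}(D_{k}')|\right)
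\rightarrow 0~~\mbox{a.s.}
\end{equation}
Then $\{\xi_{n}\}$ satisfies $\SL(a, \BB)$ for every $\BB$.
\end{lemma}

\noindent {\it Proof}~~We take $\mathcal{X}$ to be the set consisting of $0$ and the values of $\Phi$. Let
$\sum_{n} \mu(\|f\| > a_{n}) < \infty$, put $c = f(0)$, and choose $\ell_{0}$ with $\|c\| \leq a_{\ell_{0}}$. Let
$\ell_{k}$ be the least integer such that $\ell_{k} \geq \max(\ell_{0}, \nu_{k})$ and $\|f\| \leq a_{\ell_{k}}$ at the
values used at stage $k$. Since $f$ has an $a$-level, (C2) gives $\sum_{k} \ell_{k}/N_{k} < \infty$. By (C1), the function
$\ell(x) = \ell_{|x|}$ is then also an $a$-level for $f$. We have
\[
fI\{\ell \leq n\} = c + (f - c)I\{\ell \leq n\} - cI\{\ell > n\}.
\]
Here $T_{n}(c) = 0$, and $T_{n}(I\{\ell > n\}) \rightarrow 0$ a.s. by \eqref{max}. Thus, a.s.,
\[
\frac{\|T_{n}(fI\{\ell \leq n\})\|}{a_{n}} \leq o(1) +
2\sum_{k \geq 1:\,\ell_{k} \leq n} \frac{a_{\ell_{k}}}{a_{n}}\left(|d_{n}(D_{k})| + |d_{n}(D_{k}')|\right).
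\]
Let $\nu_{\kappa} \leq n < \nu_{\kappa + 1}$. The sum has no terms with $k > \kappa$, and the term $k = \kappa$, if
present, is at most $V_{\kappa}$. A term with $k < \kappa$ is at most $(L_{k} + L_{k}')a_{\ell_{k}}/a_{n}$. This bound tends
to zero for fixed $k$, and by (C3) it does not exceed $2^{-k}a_{\ell_{k}}/a_{N_{k}}$. The latter is summable because
$\ell_{k} \leq N_{k}$ for large $k$. By \eqref{Vk} and dominated convergence, the whole sum tends to zero a.s.
Lemma \ref{level} finishes the proof. ~$\Box$

\vskip 0.3cm

\noindent {\it Proof of Theorem \ref{T3}}~~{\it Part (i).} Let $\epsilon_{k} = 2^{-4k-7}$. Since \eqref{ai} fails, it
fails on every tail of the sequence. So we can choose $m_{k} < n_{k}$, with $m_{k}$ as large as we wish, such that
$\rho_{k} = a_{n_{k}}/a_{m_{k}}$ satisfies
\begin{equation}\label{drop}
1 \leq b_{n_{k}}/b_{m_{k}} \leq \epsilon_{k}\rho_{k} \leq \epsilon_{k}n_{k}/m_{k}.
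\end{equation}
The last inequality holds because $a_{n}/n$ is nonincreasing. Take powers of two
$N_{k} \in [2^{k}m_{k}, 2^{k+1}m_{k})$ and $Q_{k}' \in (n_{k}/8, n_{k}/4]$, and put
$L_{k}' = \lceil 4\epsilon_{k}\rho_{k} \rceil$. Then
\[
4 \leq L_{k}' \leq 5\epsilon_{k}\rho_{k}, \qquad L_{k}'/Q_{k}' \leq 40\epsilon_{k}/m_{k} \leq 1/N_{k}.
\]
We choose the $m_{k}$ successively, so large that $N_{k} \geq 4^{2k+1}$, that (C3) holds with $L_{k} = 1$, and that
\begin{equation}\label{sep}
m_{k} > n_{k-1}, \qquad b_{m_{k}} \geq 2\sum_{i < k}(1 + L_{i}')b_{m_{i}}, \qquad k \geq 2.
\end{equation}
Let $D_{k} = D(2k, 1, N_{k})$ and $D_{k}' = D(2k + 1, L_{k}', Q_{k}')$, and set $\Phi = k$ on both. Then (C1) and (C2)
hold.

We check \eqref{Vk}. Both $a_{n}$ and $n/a_{n}$ are nondecreasing, so \eqref{disc} gives
\[
V_{k} \leq a_{\ell_{k}}/a_{\tau_{k}} + L_{k}'a_{\ell_{k}}/a_{\tau_{k}'}.
\]
By \eqref{late} with $\eta_{k} = \ell_{k}/N_{k}$, we have $\ell_{k}/\tau_{k} \rightarrow 0$ a.s. The first term is
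therefore eventually at most $(\ell_{k}/\tau_{k})^{\beta}$, which tends to zero. By \eqref{late} with
$\eta_{k} = 2^{-k}$, eventually $2^{-k-3}n_{k} \leq \tau_{k}' \leq n_{k}$, and then
$a_{\tau_{k}'} \geq 2^{-k-3}a_{n_{k}}$. Also, $a_{\ell_{k}} \leq a_{N_{k}} \leq 2^{k+1}a_{m_{k}}$ for large $k$. So the
second term is eventually at most $80 \cdot 4^{k}\epsilon_{k}$, which tends to zero. By Lemma \ref{stage},
$\SL(a, \BB)$ holds for every $\BB$.

Now set $f(0) = 0$, $\ell(0) = 1$, and $f(k) = b_{m_{k}}$, $\ell(k) = m_{k}$ for $k \geq 1$. Since
$\sum_{k} m_{k}/N_{k} < \infty$, the function $\ell$ is a $b$-level for $f$. Fix $\omega$ and $k$, and write
$j = 2k + 1$. Choose an integer $s \in [m_{k}, m_{k} + Q_{k}')$ with
$\omega + s + 1 \equiv 2^{j-1}~(\mathrm{mod}~Q_{k}')$, and let $t = s + 2^{j}L_{k}'$. By \eqref{drop},
$t \leq m_{k} + 2Q_{k}' \leq n_{k}$. The times in $(s, t]$ include $L_{k}'$ visits to $D_{k}'$, so
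\[
d_{t}(D_{k}') - d_{s}(D_{k}') \geq L_{k}'\left(1 - 2^{j}L_{k}'/Q_{k}'\right) \geq 3L_{k}'/4.
\]
As $D_{k}$ is a single residue class, $d_{t}(D_{k}) - d_{s}(D_{k}) \geq -1 \geq -L_{k}'/4$. Hence, for $n = s$ or for
$n = t$,
\[
|d_{n}(D_{k}) + d_{n}(D_{k}')| \geq L_{k}'/4 \geq b_{n_{k}}/b_{m_{k}}.
\]
For this $n \in [m_{k}, n_{k}]$, \eqref{disc} and \eqref{sep} give
\[
|T_{n}(fI\{\ell \leq n\})| = \Big|\sum_{i \leq k} b_{m_{i}}\left(d_{n}(D_{i}) + d_{n}(D_{i}')\right)\Big|
\geq b_{n_{k}} - \frac{b_{m_{k}}}{2} \geq \frac{b_{n}}{2}.
\]
This happens for every $\omega$ and every $k$. By Lemma \ref{level}, $\SL(b, \mathbb{R})$ fails.

\vskip 0.2cm

{\it Part (ii).} For each $k$ there are arbitrarily large powers of two $N_{k}$ such that
\begin{equation}\label{flat}
a_{m}/a_{n} \leq 2m/n~~\mbox{whenever}~~2^{-k}N_{k} \leq m \leq n \leq 2^{k}N_{k}.
\end{equation}
This is clear if $a_{n}/n$ is nondecreasing. Suppose that $a_{n}/n$ is nonincreasing, and let $r = 2 \cdot 4^{k}$. Since
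\eqref{sub} fails, there are arbitrarily large $u$ with $a_{ru} \geq ra_{u}/2$. Then $a_{n}/n$ varies by a factor
of at most $2$ on $[u, ru]$, and we take $N_{k} \in [2^{k}u, 2^{k+1}u)$.

Choose such $N_{k} \geq 4^{2k+1}$ successively, so that (C3) holds with $L_{k} = L_{k}' = 2^{k}$. Let
\[
D_{k} = D(k + 1, 2^{k}, 2^{k}N_{k}), \qquad D_{k}' = D_{k} + 1,
\]
and set $\Phi = k$ on $D_{k}$ and $\Phi = -k$ on $D_{k}'$. The elements of the $D_{k}'$ are odd, so (C1) and (C2) hold.

We check \eqref{Vk}. By \eqref{late} with $\eta_{k} = \ell_{k}/N_{k}$, we have $2^{k}\ell_{k}/\tau_{k} \rightarrow 0$ a.s.
In particular, $\nu_{k} \leq \ell_{k} \leq \tau_{k} \leq 2^{k}N_{k}$ for large $k$. For such $k$ and for
$n \geq \ell_{k}$, put $n' = \min(n, \tau_{k})$. By \eqref{disc} and \eqref{flat},
\[
\frac{a_{\ell_{k}}}{a_{n}}|d_{n}(D_{k})| \leq \frac{a_{\ell_{k}}}{a_{n'}} \cdot \frac{2^{k}n'}{\tau_{k}}
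\leq \frac{2^{k+1}\ell_{k}}{\tau_{k}}.
\]
The same argument applies to $D_{k}'$. By Lemma \ref{stage}, $\SL(a, \BB)$ holds for every $\BB$.

Let $b$ satisfy \eqref{ai}, and set $f(0) = 0$ and $f(\pm k) = \pm 2b_{N_{k}}$. Then $f(\xi_{1})$ is symmetric, and
\[
\sum_{n=1}^{\infty} \mu(|f| > b_{n}) \geq \sum_{k=1}^{\infty} N_{k} \cdot \frac{2}{N_{k}} = \infty.
\]
With $\varphi = \sum_{k} 2b_{N_{k}}I_{D_{k}}$ we have $f(\Phi(\omega)) = \varphi(\omega) - \varphi(\omega - 1)$. Hence
$S_{n}(f) = \varphi(\omega + n) - \varphi(\omega)$. For each fixed $\kappa$,
\[
\limsup_{n \rightarrow \infty} \frac{\varphi(\omega + n)}{b_{n}} \leq 2\sup_{k > \kappa} \frac{b_{N_{k}}}{b_{\tau_{k}}}.
\]
By \eqref{late} with $\eta_{k} = 2^{-k}$, we have $N_{k}/\tau_{k} \rightarrow 0$ a.s. So, for large $k$, \eqref{ai} and
\eqref{flat} give $b_{N_{k}}/b_{\tau_{k}} \leq Ka_{N_{k}}/a_{\tau_{k}} \leq 2KN_{k}/\tau_{k}$. Letting
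$\kappa \rightarrow \infty$, we conclude that $S_{n}(f)/b_{n} \rightarrow 0$ a.s.

\vskip 0.2cm

{\it Part (iii).} Let $\mu$ be the uniform law on $[-1, 1]$. For $k \geq 0$ put
\[
J_{k} = \{2^{k}, \ldots, 2^{k+1} - 1\}, \qquad t_{k} = \frac{2^{-k}}{k + 2}, \qquad
\pi_{k} = 1 - (1 - t_{k})^{2^{k}} \leq \frac{1}{k + 2}.
\]
Let $U$ be uniform on $(0, 1)$. Given $U$, draw each block $\{\zeta_{n}; n \in J_{k}\}$ from the product law
$\mu^{J_{k}}$, conditioned on $\{\min_{n \in J_{k}}|\zeta_{n}| \leq t_{k}\}$ if $U \leq \pi_{k}$ and on the complementary
event otherwise. Each block then has unconditional law $\mu^{J_{k}}$. Since $\pi_{k} \rightarrow 0$,
\begin{equation}\label{miss}
\min_{n \in J_{k}}|\zeta_{n}| > t_{k}~~\mbox{for all large $k$ a.s.}
\end{equation}
Set $\xi_{2n-1} = \zeta_{n}$ and $\xi_{2n} = -\zeta_{n}$. Each $\xi_{n}$ has law $\mu$.

Let $1 \leq p < 2$ and $f \in L^{p}(\mu)$, and define
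\[
M_{k} = 2^{-k/p}\max_{n \in J_{k}}\Big|\sum_{i = 2^{k}}^{n}\left(f(\zeta_{i}) - \mu(f)\right)\Big|.
\]
If the blocks were independent, the Kolmogorov-Marcinkiewicz-Zygmund SLLN and the second Borel-Cantelli lemma would
give $\sum_{k} \PP(M_{k} > \epsilon) < \infty$ for every $\epsilon > 0$. This series depends only on the laws of the
individual blocks, so it converges for our sequence too. Thus $M_{k} \rightarrow 0$ a.s., and for $n \in J_{k}$,
\[
n^{-1/p}\Big|\sum_{i=1}^{n}\left(f(\zeta_{i}) - \mu(f)\right)\Big| \leq \sum_{j=0}^{k} 2^{(j - k)/p}M_{j}
\rightarrow 0~~\mbox{a.s.}
\]
Applying this to $f(x)$ and to $f(-x)$ shows that $\{\xi_{n}\}$ satisfies \eqref{MZ}.

Finally, let $b$ be any norming sequence, and put
\[
g(x) = 1 + \sum_{k=0}^{\infty} 2^{k}I\{0 < |x| \leq t_{k}\}, \qquad f(x) = 2\,\mathrm{sgn}(x)\,b_{g(x)}.
\]
The function $f$ is odd, and $\sum_{n} \mu(|f| > b_{n}) \geq \mu(g) = \infty$. So \eqref{bad} holds. By \eqref{miss},
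$g(\zeta_{n}) \leq n$ for all large $n$ a.s. Since $S_{2n}(f) = 0$ and $S_{2n-1}(f) = f(\zeta_{n})$, we obtain
$\limsup_{n} |S_{n}(f)|/b_{n} \leq 2$ a.s. ~$\Box$

\vskip 0.5cm

{\bf References}

\begin{enumerate}

\item Aaronson, J.: An ergodic theorem with large normalising constants. Israel J. Math. {\bf 38}, 182-188 (1981).

\item Aaronson, J.: An Introduction to Infinite Ergodic Theory. Amer. Math. Soc., Providence (1997).

\item Anh, V. T. N., Hien, N. T. T., Th\`{a}nh, L. V., Van, V. T. H.: The Marcinkiewicz-Zygmund-type strong law of large
numbers with general normalizing sequences. arXiv:2103.00114 (2021).

\item Chaika, J., Constantine, D.: Quantitative shrinking target properties for rotations and interval exchanges.
arXiv:1201.0941 (2012).

\item Dedecker, J., Merlev\`{e}de, F., Rio, E.: Criteria for Borel-Cantelli lemmas with applications to Markov chains and
dynamical systems. arXiv:1904.01850 (2019).

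\item Feller, W.: A limit theorem for random variables with infinite moments. Amer. J. Math. {\bf 68}, 257-262 (1946).

\item Garc\'{\i}a-Cuerva, J., Rubio de Francia, J. L.: Weighted Norm Inequalities and Related Topics. North-Holland,
Amsterdam (1985).

\item Jones, R. L., Kaufman, R., Rosenblatt, J. M., Wierdl, M.: Oscillation in ergodic theory. Ergodic Theory Dynam.
Systems {\bf 18}, 889-935 (1998).

\item Li, D., Liang, H.-Y., Rosalsky, A.: An extension of Feller's strong law of large numbers. arXiv:1703.08512 (2017).

\item Martikainen, A. I., Petrov, V. V.: On a theorem of Feller. Theory Probab. Appl. {\bf 25}, 191-193 (1980).

\item Neri, M.: Oscillations in the strong law of large numbers for dependent processes on Banach spaces.
arXiv:2612.18519 (2026).

\item Nikishin, E. M.: Resonance theorems and superlinear operators. Russian Math. Surveys {\bf 25}, no. 6, 125-187
(1970).

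\item Rio, E.: Vitesses de convergence dans la loi forte pour des suites d\'{e}pendantes. C. R. Acad. Sci. Paris
S\'{e}r. I Math. {\bf 320}, 469-474 (1995).

\item Stein, E. M.: On limits of sequences of operators. Ann. of Math. {\bf 74}, 140-170 (1961).

\item Tanny, D.: A zero-one law for stationary sequences. Z. Wahrsch. Verw. Gebiete {\bf 30}, 139-148 (1974).

\end{enumerate}

\end{document}
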